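# Few Introductions Give Almost Necessary Core Stability in Bounded Hedonic Games with Strangers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Necessarily stable partitions need not exist in hedonic games with strangers. We ask how many strangers must be introduced to each other before one does. We consider games with bounded coalition sizes and boundedly many utility values, in which pairs of strangers resolve independently and every outcome has probability bounded below. Suppose the fully resolved game has a (strictly) core stable partition with probability that is not exponentially small. We prove that a constant number of introductions per agent, all fixed in advance, then yields with high probability a necessarily (strictly) core stable partition of all but an $\varepsilon$ fraction of the agents. With boundedly many outcomes per pair but no lower bound on their probabilities, one such round still matches any adaptive protocol that makes linearly many introductions, up to an $\varepsilon$ fraction of the agents. In contrast, Nash stability can require $n^{2-O(\varepsilon)}$ adaptive introductions in enemy-oriented games. We also show that the bounds on coalition size and on utility values cannot be dropped.

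## 1 Introduction

Project teams, study groups and shared flats are often formed among people who have not met. Schlueter and Yokoo [19] model this with friend- and enemy-oriented hedonic games with strangers (FOHGS and EOHGS), where a stranger later turns out to be a friend or an enemy. A partition is *necessarily* stable if it is stable however the strangers turn out. Without strangers, both classes always have core stable partitions [11]. Schlueter and Yokoo showed that even one pair of strangers can rule out necessary core stability.

The natural remedy is to let some strangers meet first. Introducing all pairs among $n$ agents removes the uncertainty at quadratic cost, so we ask whether a few introductions per agent can do. These introductions have two jobs. They must reveal good coalitions, and they must rule out every deviation, including deviations by agents who never meet. Both jobs depend on a stable partition that is unknown when the introductions are chosen.

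Our main results concern *bounded* games, in which coalition sizes, the number of utility values per agent, and the number of outcomes per pair are bounded by constants. Preferences are otherwise arbitrary. Pairs resolve independently, and the organizer may set aside $\varepsilon n$ agents.

- **One round suffices for the core** (Theorem 2). Let every outcome have probability at least $p$, and let the fully resolved game have a core stable partition with probability that is not exponentially small. Then a fixed list of introductions, with a constant number per agent, yields a necessarily core stable partition with high probability. The remaining agents get exactly the utilities they would get in a core stable partition of some resolution. The same holds for the strict core. For EOHGS whose possible cliques have bounded size, no existence assumption is needed (Corollary 1).
- **Adaptivity does not help** (Theorem 3). For arbitrary outcome probabilities, one such round matches any adaptive protocol with $O(n)$ introductions, at the cost of setting aside $\varepsilon n$ more agents.
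- **Nash stability is different** (Theorem 4). In an EOHGS whose possible cliques have size two, it can take $n^{2-11\varepsilon}$ adaptive introductions, although the resolved game has a Nash stable partition with high probability.

The contrast reverses the usual order of difficulty. In EOHGS, necessary Nash stability is easy to verify and necessary core stability is coNP-complete to verify [19]. Measured in introductions, the core is the cheaper notion.

The first two results follow from one principle (Theorem 1): in bounded games, if a few introductions with likely outcomes would prove stability *in hindsight*, then a few introductions chosen *in advance* nearly prove it. Section 5 shows that the restrictions are needed. For FOHGS with unbounded coalitions we give a separate adaptive protocol that sets nobody aside.

Our one-round results count introductions only. Their constants are very large, and we make no claim about running time.

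## 2 Related Work

Dimitrov et al. [11] introduced friend- and enemy-oriented preferences. Kerkmann et al. [14] studied possible and necessary stability under incomplete ordinal preferences. Schlueter and Yokoo [19] studied verification and existence with strangers. In these works the available information is fixed.

Acquiring information has been studied for coalitions of size two. Rastegari et al. [17] minimize the interviews needed to reach a matching that is stable under every completion of the preferences. Ashlagi et al. [1] and Babaioff et al. [3] reach the weaker goal of interim stability with few interviews in structured random markets.

The closest technical work is on stochastic matching, introduced by Blum et al. [8]. Behnezhad et al. [6] proved that a constant number of non-adaptive queries per vertex preserves a nearly maximum matching of a random subgraph. Behnezhad [5] and Derakhshan et al. [10] recently obtained the optimal dependence on the edge probability. Azarmehr et al. [2] studied exact maximal matchings, which are the core stable partitions of enemy-oriented games with cliques of size two. For that clique size, our Corollary 1 essentially follows from [6]. For larger sets, Blum et al. [8] and Maehara and Yamaguchi [15] give packing guarantees that lose a factor growing with the set size. Such a loss would leave a constant fraction of the agents unplaced. Packing guarantees also do not exclude blocking coalitions.

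We borrow several ideas. Separating frequently used pairs from rarely used ones, and reweighting the latter, comes from [6, 7]. Lemma 3 is a union bound over witnesses in the manner of [15]. Lemma 4 uses fingerprints as in the container method [4, 18]. Lemma 5 is a form of correlation rounding [16]. Proposition 1 adapts path-based depth-first search [12].

## 3 Preliminaries

Let $N$ be a set of $n$ agents. In a hedonic game, each agent's utility depends only on her own coalition.

**Definition 1.** [9, 11] A coalition *blocks* a partition if all its members strictly prefer it to their current coalitions. It *weakly blocks* if all members weakly prefer it and one strictly prefers it. A partition is **core stable (CS)** if no coalition blocks it, and **strictly core stable (SCS)** if none weakly blocks it. It is **Nash stable (NS)** if no agent gains by joining another of its coalitions or by being alone.

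**Definition 2.** [19] In a **FOHGS** or **EOHGS**, each agent labels every other agent a friend, an enemy or a stranger. A *resolution* turns each stranger into a friend or an enemy. Utilities are additive. Friends and enemies are worth $n$ and $-1$ in a FOHGS, and $1$ and $-n$ in an EOHGS. A partition is **necessarily X stable (N-X)** if it is X stable under every resolution.

The *degree* of a set of pairs is the largest number of them containing one agent. For a weighting $x$ of sets, $x(b)$ denotes the total weight of the sets containing $b$, and $x(b,b')$ that of the sets containing both $b$ and $b'$. We use two published results.

**Fact 1** (a consequence of Talagrand's convex distance inequality [20]). *Let $A,A'$ be events in a finite product probability space, and let $s,m>0$. Suppose each $r\in A$ has a set of at most $m$ coordinates on which it differs from every $r'\in A'$ in at least $s$ places. Then $\Pr[A]\Pr[A']\le\exp(-s^2/4m)$.*

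**Fact 2** (Kahn [13]). *For all $k$ and $\beta>0$ there is $\kappa>0$ with the following property. Let $x\ge0$ weight the edges of a hypergraph whose edges have between $2$ and $k$ vertices. If $x(b)\le1$ and $x(b,b')\le\kappa$ for all vertices $b\ne b'$, then there are at least $(1-\beta)\sum_e x_e$ disjoint edges of positive weight.*

### 3.1 New Model Definitions

**Definition 3.** A **game with strangers** has a family of *feasible* coalitions, including all singletons, and a set $S$ of unordered *stranger pairs*. Each stranger pair has finitely many *outcomes*. Let $S[C]$ be the set of stranger pairs inside $C$.

A *scenario* $e=(C,a)$ consists of a feasible coalition $C$ and an outcome $a_f$ for each $f\in S[C]$. Each $i\in C$ has a utility $u_i(e)\in\mathbb R$. A resolution $r$ picks an outcome $r_f$ for every $f\in S$, and $e$ *occurs* under $r$ if $a$ agrees with $r$. Only feasible coalitions may form or block.

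For $k\ge2$, the game is **$(k,\Lambda)$-bounded** if feasible coalitions have at most $k$ members, each $u_i$ takes at most $\Lambda$ values, and each pair has at most $\Lambda$ outcomes.

A FOHGS or EOHGS with coalition sizes capped at $k$ is $(k,k^2)$-bounded, whether or not it is symmetric. An outcome of a pair specifies both directions of its relation.

**Definition 4.** A **prior** draws the outcomes independently, each with positive probability. It is **$p$-balanced** if every outcome has probability at least $p$. *Introducing* a pair reveals its outcome.

An **$\varepsilon$-N-X partition** is a partition of at least $(1-\varepsilon)n$ agents that is N-X in the game restricted to those agents. A set $Q\subseteq S$ **secures** such a partition under $r$ if one exists once the pairs in $Q$ are fixed to their outcomes in $r$. An *adaptive protocol* chooses each introduction after seeing the earlier outcomes.

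Whether $Q$ secures a partition depends only on the revealed outcomes, so the organizer can find the partition. Further introductions never destroy necessary stability.

In the rest of this section and in Section 4, X is either CS or SCS. Let $\gamma$ be a family of disjoint feasible coalitions. Its *profile* $L(\gamma,r)$ is the partial function giving each agent covered by $\gamma$ her utility under $r$. An *$\varepsilon$-restriction* of a profile drops at most $\varepsilon n$ agents from its domain.

A scenario $e=(C,a)$ *threatens* a profile $L$ if $C$ lies in the domain of $L$ and $u_i(e)>L(i)$ for all $i\in C$. For SCS we instead require weak inequalities, at least one of them strict. A set $K\subseteq S$ *refutes* $e$ under $r$ if $a_f\ne r_f$ for some $f\in K\cap S[C]$.

**Definition 5.** A **certificate** for $r$ is a pair $(\gamma,K)$ such that $K$ contains $S[C]$ for all $C\in\gamma$ and refutes every scenario that threatens $L(\gamma,r)$. Its degree is that of $K$, and its profile is $L(\gamma,r)$.

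If $K$ contains the stranger pairs inside the coalitions of $\gamma$, then $(\gamma,K)$ is a certificate exactly when introducing $K$ makes $\gamma$ N-X on the agents it covers. The next observation is immediate from the definition.

**Observation 1.** *Let $(\gamma,K)$ be a certificate for $r$ in a $(k,\Lambda)$-bounded game, and let $B\subseteq N$. Delete all coalitions and pairs that meet $B$. The result is a certificate for every resolution that agrees with $r$ on the remaining pairs. Its profile drops at most $k|B|$ agents.*

## 4 Securing Necessary Core Stability

Our first result turns certificates that depend on the resolution into one fixed set of introductions.

**Theorem 1.** *For all $k,\Lambda,d$ and $p,\varepsilon\in(0,1)$ there are $c\in(0,1)$ and $R$ such that the following holds for every $(k,\Lambda)$-bounded game, every prior, and every set $\mathcal L$ of profiles.*

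*Suppose that with probability at least $\exp(-cn)$, the resolution has a certificate of degree at most $d$, with profile in $\mathcal L$, such that the outcomes inside its coalitions each have prior probability at least $p$.*

*Then there is a set $Q$ of degree at most $R$ such that, with probability at least $1-\exp(-cn)$, the resolution has a certificate $(\gamma,K)$ with $K\subseteq Q$ whose profile is an $\varepsilon$-restriction of a member of $\mathcal L$.*

The proof relies on two lemmas, one for each job of the introductions. Each lemma may shrink the probability of success by a factor $\exp(-\delta n)$, which Fact 1 then recovers. Both concern $(k,\Lambda)$-bounded games and are proved in Appendix A.

The first lemma confines the refutations to a fixed sparse set.

**Lemma 1.** *For all $k,\Lambda,d$ and $\delta>0$ there are $R_1,n_0$ such that the following holds for $n\ge n_0$. Let each $r$ in a nonempty event $\Omega$ have a certificate $(\gamma_r,K_r)$ of degree at most $d$. Then there are a set $Q_1\subseteq S$ of degree at most $R_1$ and an event $\Omega_1\subseteq\Omega$ with $\Pr[\Omega_1]\ge\exp(-\delta n)\Pr[\Omega]$ such that, for all $r\in\Omega_1$, the set $K_r\cap Q_1$ refutes every scenario that threatens $L(\gamma_r,r)$.*

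The second lemma rebuilds the coalitions inside a fixed sparse set. It preserves utilities exactly, so the rebuilt coalitions face no new threats.

**Lemma 2.** *For all $k,\Lambda,R_1$ and $p,\delta,\varepsilon\in(0,1)$ there are $R,n_0$ such that the following holds for $n\ge n_0$. Let $Q_1\subseteq S$ have degree at most $R_1$. Let each $r$ in a nonempty event $\Omega$ have a family $\gamma_r$ of disjoint feasible coalitions whose internal outcomes each have prior probability at least $p$.*

*Then there are a set $Q\supseteq Q_1$ of degree at most $R$ and an event $A_0$ with $\Pr[A_0]\ge\exp(-\delta n)\Pr[\Omega]$ such that each $r'\in A_0$ has some $r\in\Omega$ and some family $\gamma'$ of disjoint feasible coalitions satisfying:*

1. *$r$ and $r'$ agree on $Q_1$;*
2. *$S[C]\subseteq Q$ for all $C\in\gamma'$;*
3. *$L(\gamma',r')$ is an $\varepsilon$-restriction of $L(\gamma_r,r)$.*

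*Proof of Theorem 1.* Set $c=\varepsilon^2/(32k^2(d+k))$. Let $\Omega$ be the event in the hypothesis, and fix such a certificate $(\gamma_r,K_r)$ for each $r\in\Omega$.

Given $Q$, let $A$ be the set of resolutions that have a certificate $(\gamma,K)$ of degree at most $d+k$, with $K\subseteq Q$, whose profile is an $(\varepsilon/2)$-restriction of a member of $\mathcal L$. We first choose $Q$ so that $\Pr[A]\ge\exp(-3cn)$.

Apply Lemma 1 with $\delta=c$. Then apply Lemma 2 to $\Omega_1$ and $Q_1$ with $\delta=c$ and $\varepsilon/2$. Take $r'\in A_0$, with its $r$ and $\gamma'$. A scenario that threatens $L(\gamma',r')$ also threatens $L(\gamma_r,r)$. It is therefore refuted by $K_r\cap Q_1$ under $r$, and hence under $r'$. Adding the stranger pairs inside the coalitions of $\gamma'$ to $K_r\cap Q_1$ gives a certificate for $r'$. Thus $A_0\subseteq A$, and $\Pr[A]\ge\exp(-3cn)$. If $n$ is below the thresholds of the lemmas, take $Q=S$, which has bounded degree and gives $\Omega\subseteq A$.

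Let $A'$ be the set of resolutions for which the conclusion of the theorem fails. Take $r\in A$ with its certificate $(\gamma,K)$, so that $|K|\le(d+k)n/2$. Suppose $r'$ differs from $r$ on at most $\varepsilon n/2k$ pairs of $K$. Applying Observation 1 to one member of each such pair shows that $r'\notin A'$. Fact 1 therefore gives

$$\Pr[A]\Pr[A']\le\exp\left(-\frac{\varepsilon^2n}{8k^2(d+k)}\right)=\exp(-4cn).$$

Thus $\Pr[A']\le\exp(-cn)$. ∎

Under a balanced prior, the hypothesis about certificates can be replaced by ordinary stability of the resolved game.

**Theorem 2.** *For all $k,\Lambda$ and $p,\varepsilon\in(0,1)$ there are $c>0$ and $R$ such that the following holds for every $(k,\Lambda)$-bounded game with a $p$-balanced prior and every set $\mathcal L$ of profiles.*

*Suppose the fully resolved game has an X stable partition with profile in $\mathcal L$ with probability at least $2\exp(-cn)$. Then some fixed set of degree at most $R$ secures, with probability at least $1-\exp(-cn)$, an $\varepsilon$-N-X partition whose profile is an $\varepsilon$-restriction of a member of $\mathcal L$.*

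The proof uses one more lemma, also proved in Appendix A.

**Lemma 3.** *For all $k,\Lambda,p,\varepsilon$ there is $d$ such that the following holds in every $(k,\Lambda)$-bounded game with a $p$-balanced prior. With probability at least $1-\exp(-n)$, for every partition $\gamma$ that is X stable under $r$, there is a certificate for $r$ of degree at most $d$ whose profile is an $\varepsilon$-restriction of $L(\gamma,r)$.*

*Proof of Theorem 2.* Take $d$ from Lemma 3 with $\varepsilon/2$. Apply Theorem 1 with $\varepsilon/2$ to the set of $(\varepsilon/2)$-restrictions of members of $\mathcal L$. Its hypothesis holds because $2\exp(-cn)-\exp(-n)\ge\exp(-cn)$. ∎

For enemy-oriented games, we obtain a guarantee on welfare as well. A *possible clique* is a set of agents none of whom labels another an enemy.

**Corollary 1.** *For all $k,p,\varepsilon$ there is $R$ such that the following holds for every EOHGS with a $p$-balanced prior whose possible cliques have size at most $k$. Some fixed set of degree at most $R$ secures, with probability at least $1-\varepsilon$, an $\varepsilon$-N-CS partition whose total utility is at least $W(r)-\varepsilon n$. Here $W(r)$ is the largest total utility of a CS partition under $r$.*

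*Proof.* A coalition that is not a possible clique gives some member negative utility. It can neither belong to a CS partition nor block a partition in which all utilities are nonnegative. We may therefore declare only possible cliques feasible, which makes the game $(k,k^2)$-bounded.

By [11], $W(r)$ is always defined. Let $w$ be the largest value with $\Pr[W\ge w]\ge\varepsilon/2$, so that $\Pr[W>w]<\varepsilon/2$. Apply Theorem 2 with $\varepsilon/k$ to the profiles of total utility at least $w$. Each dropped agent had utility less than $k$. This proves the claim when $2\exp(-cn)\le\varepsilon/2$. For the boundedly many smaller $n$, take $Q=S$. ∎

Our next result makes no assumption on the outcome probabilities.

**Theorem 3.** *For all $k,\Lambda,d$ and $\varepsilon\in(0,1/2]$ there is $R$ such that the following holds for every $(k,\Lambda)$-bounded game, every prior, and every $\varepsilon_0\ge0$.*

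*Suppose an adaptive protocol with at most $dn$ introductions secures an $\varepsilon_0$-N-X partition with probability at least $1-\varepsilon$. Then some fixed set of degree at most $R$ secures an $(\varepsilon_0+\varepsilon)$-N-X partition with probability at least $1-\varepsilon$.*

*Proof.* When the protocol succeeds, let it also introduce the pairs inside the coalitions of its partition $\gamma$. The set $K$ of all introduced pairs then has size at most $(d+k)n$, and $(\gamma,K)$ is a certificate.

Call an outcome *rare* if its probability is below $p=\varepsilon/(16k\Lambda(d+k))$. Given the past, each introduction reveals a rare outcome with probability at most $\Lambda p$. By Markov's inequality, with probability at least $3/4$ at most $\varepsilon n/4k$ rare outcomes are revealed. Also, at most $\varepsilon n/4k$ agents lie in more than $d'=8k(d+k)/\varepsilon$ pairs of $K$.

Apply Observation 1 to these agents and to one member of each pair with a rare outcome. With probability at least $1/4$, we obtain a certificate of degree at most $d'$ that has no rare outcomes and covers at least $(1-\varepsilon_0-\varepsilon/2)n$ agents. Theorem 1, applied with $d'$ and $\varepsilon/2$, finishes the proof when $\exp(-cn)\le\min(\varepsilon,1/4)$. For smaller $n$, take $Q=S$. ∎

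Theorems 2 and 3 apply to FOHGS with a cap on coalition size. Without a cap, a linear number of adaptive introductions suffices.

**Proposition 1.** *Every FOHGS with a $p$-balanced prior has an adaptive protocol that always secures an N-SCS partition of all agents and makes at most $2n/p$ introductions in expectation.*

*Proof.* Maintain a path of disjoint sets $P_1,\dots,P_t$. Each is strongly connected by known friendships, and each but the last has a known friendship to the next. Whenever the path is empty, start it with an unvisited agent. At each step, consider the relations from $P_t$ to unvisited agents and to $P_1,\dots,P_{t-1}$.

1. If one is a known friendship, append its target to the path if that agent is unvisited. If the target lies in $P_j$, merge $P_j,\dots,P_t$.
2. Otherwise, if one is unresolved, introduce that pair.
3. Otherwise, remove $P_t$ from the path and output it as a coalition.

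Each introduction leads to step 1 with probability at least $p$, and step 1 happens at most $2n$ times. This gives the bound on introductions.

Every output coalition is strongly connected by known friendships, and all its relations to later coalitions are known enmities. The output is thus the partition into strongly connected components under every resolution, which is SCS by [11]. ∎

## 5 Limits of Few Introductions

We first show that Theorem 2 has no analogue for Nash stability, even for adaptive protocols. The reason is that a Nash deviation depends on who shares a coalition, and not only on the profile.

**Theorem 4.** *For every $\varepsilon\in(0,1/20]$ there are arbitrarily large asymmetric EOHGS, with possible cliques of size at most two and a $\frac12$-balanced prior, such that:*

1. *the resolved game has an NS partition with probability $1-o(1)$;*
2. *every adaptive protocol with at most $n^{2-11\varepsilon}$ introductions secures an $\varepsilon$-N-NS partition with probability $o(1)$.*

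A similar construction shows that Theorem 2 needs the bound on utility values. Both proofs are in Appendix B.

**Theorem 5.** *For every $\varepsilon\in(0,1/32]$ there are arbitrarily large games with strangers, with feasible coalitions of size at most four and a $\frac12$-balanced prior, such that:*

1. *the resolved game has a CS partition with probability $1-o(1)$;*
2. *every adaptive protocol with at most $n^{2-17\varepsilon}$ introductions secures an $\varepsilon$-N-CS partition with probability $o(1)$.*

The bound on coalition size, the randomness, and the agents set aside are all needed already in symmetric EOHGS.

**Proposition 2.** *The following hold for symmetric EOHGS.*

1. *Let all pairs be strangers who become friends with probability $1/2$. With probability $1-o(1)$, every set that secures a $\frac12$-N-CS partition has $\Omega(n^2/\log n)$ pairs.*
2. *There are instances with possible cliques of size two and a resolution under which securing a $\frac14$-N-CS partition takes $n^2/16$ introductions.*
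3. *For every $R$ there are instances with possible cliques of size two and a $\frac12$-balanced prior in which each fixed set of degree at most $R$ secures an N-CS partition of all agents with probability $o(1)$.*

*Proof.* (1) With probability $1-o(1)$, no $t=\lceil2\log_2n\rceil+2$ agents are all friends. The coalitions of an N-CS partition then have fewer than $t$ members. Any $t$ covered agents must include a revealed enmity, since otherwise they possibly block. Turán's theorem gives $\Omega(n^2/t)$ revealed enmities.

(2) Split the agents into two equal sides. Let pairs within a side be enemies, and let pairs across be strangers who all become enemies. All covered agents are alone, so every covered pair across must be introduced. Each side has at least $n/4$ covered agents.

(3) Let the stranger pairs form many disjoint stars with $R+1$ leaves each, and let all other pairs be enemies. With probability $1-o(1)$, some center meets only enemies. She also has a leaf whom she has not met. If she is not alone, she possibly prefers to leave. If she is alone, she and that leaf possibly block. ∎

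## 6 Conclusions and Future Work

We studied how much acquaintance necessary stability requires. In bounded games with balanced priors, the core and strict core of the resolved game can be recovered for almost all agents from one round with a constant number of introductions per agent. Nash stability can require almost quadratically many introductions.

Several questions remain. Our bound on $R$ comes from iterated conditioning, and we do not know its true order. We do not know whether one round suffices for FOHGS without a cap on coalition size. Finally, it would be useful to identify classes of games in which the introductions can be computed efficiently.

## Appendix A: Section 4 Proofs

### Proof of Lemma 1

We first show that after mild conditioning, no small part of a random vector is surprising.

**Lemma 4.** *For all $s,h$ and $\delta>0$ there is $\eta>0$ such that the following holds. Let $\sigma$ map a finite probability space to $[s]^m$. Then there are an event $W$ with $\Pr[W]\ge\frac12\exp(-\delta m)$ and a probability measure $\nu$ on the same space such that $\nu(\sigma_T=\sigma_T(\omega))\ge\eta$ for all $\omega\in W$ and all sets $T$ of at most $h$ coordinates.*

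*Proof.* Choose $\beta\in(0,1)$ with $(3s/\beta)^\beta\le\exp(\delta)$. Choose $\eta\in(0,1)$ with $h\ln(2s)\le\beta\ln(1/\eta)$. Call $\omega$ *typical* if $\Pr[\sigma=\sigma(\omega)]\ge s^{-m}/2$. Typical points have total probability at least $1/2$.

For a typical $\omega$, start with $P=\emptyset$. While some $T$ with $|T|\le h$ satisfies

$$\Pr[\sigma_T=\sigma_T(\omega)\mid\sigma_P=\sigma_P(\omega)]<\eta,$$

add $T$ to $P$. After $t$ steps we have $(2s)^{-m}\le\Pr[\sigma_P=\sigma_P(\omega)]\le\eta^t$. The process therefore ends with $|P|\le\beta m$.

There are at most $(3s/\beta)^{\beta m}\le\exp(\delta m)$ possible final pairs $(P,\sigma_P(\omega))$. Let $(P,w)$ be the most likely one, and let $W$ be the set of typical points that produce it. Take $\nu=\Pr[\,\cdot\mid\sigma_P=w]$. ∎

To prove Lemma 1, let $J=\binom k2+1\le k^2$. We build sets $\emptyset=H_0\subseteq\dots\subseteq H_J\subseteq S$ and events $\Omega=W_0\supseteq\dots\supseteq W_J$. The degree of $H_j$ will be at most a constant $\Delta_j$. Say that a scenario *survives* $(r,j)$ if it threatens $L(\gamma_r,r)$ and is not refuted by $K_r\cap H_j$ under $r$.

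For $r\in W_j$, define a vector $\sigma(r)$ indexed by $N\cup H_j$.

- The entry of an agent is her utility in $L(\gamma_r,r)$, or a blank if she is not covered.
- The entry of a pair $f$ is $r_f$ if $f\in K_r$, and a blank otherwise.

There are at most $(1+\Delta_j)n$ entries, each with at most $\Lambda+1$ values. Whether $(C,a)$ survives $(r,j)$ depends only on the at most $k^2$ entries inside $C$.

Apply Lemma 4 to the prior conditioned on $W_j$, with $h=k^2$ and with $\delta/(2k^2(1+\Delta_j))$ in place of $\delta$. This gives $W_{j+1}$, $\nu$ and $\eta$. Let $H_{j+1}$ consist of $H_j$ and all pairs $f$ with $\nu(f\in K_r)\ge\eta/k^2$. Each $K_r$ has degree at most $d$, so we may take $\Delta_{j+1}=\Delta_j+dk^2/\eta$.

Suppose $r\in W_{j+1}$ and $(C,a)$ survives $(r,j)$. Then it survives $(\tilde r,j)$ for a set of $\tilde r$ of $\nu$-measure at least $\eta$. For each such $\tilde r$, the set $K_{\tilde r}$ refutes it, and must do so through a pair in $S[C]\setminus H_j$. One of these pairs therefore has $\nu(f\in K_{\tilde r})\ge\eta/k^2$. Hence $S[C]$ contains a pair of $H_{j+1}\setminus H_j$.

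If $r\in W_J$ and $(C,a)$ survived $(r,J)$, it would survive $(r,j)$ for all $j<J$. Then $C$ would contain $J>\binom k2$ distinct pairs, which is impossible. Take $Q_1=H_J$ and $\Omega_1=W_J$. For large $n$,

$$\Pr[\Omega_1]\ge2^{-k^2}\exp(-\delta n/2)\Pr[\Omega]\ge\exp(-\delta n)\Pr[\Omega].\qquad∎$$

### Proof of Lemma 2

For a vector $Z$ and a set $P$ of coordinates, write $Z^P=\prod_{b\in P}Z_b$. The next lemma says that after mild conditioning, widely spread sums of such products behave as if the coordinates were independent. The weights may be chosen after the conditioning.

**Lemma 5.** *For all $k$ and $\delta,\alpha>0$ there is $\tau>0$ such that the following holds. Let $Z$ map a finite probability space to $\{0,1\}^m$. Then there is an event $W$ with $\Pr[W]\ge\exp(-\delta m)$ that has the following property.*

*Take all expectations conditional on $W$, and let $z=\mathbb EZ$. Let $q\ge0$ be any weighting of the subsets of $[m]$ of size at most $k$, with $q(b)\le1$ and $q(b,b')\le\tau$ for all $b\ne b'$. Then*

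$$\sum_b\mathbb E\Big|\sum_{t\ni b}q_t\big(Z^{t\setminus b}-z^{t\setminus b}\big)\Big|\le\alpha m.$$

*Proof.* Choose $W$ to maximize $\Phi(W)=\|\mathbb E[Z\mid W]\|_2^2+\delta^{-1}\ln\Pr[W]$. Comparing with the whole space gives $\Pr[W]\ge\exp(-\delta m)$. From now on, condition on $W$.

Fix $I\subseteq[m]$ and split $W$ into cells according to $Z_I$. No cell has a larger value of $\Phi$ than $W$. Averaging over the cells shows that $\mathbb E\|\mathbb E[Z\mid Z_I]-z\|_2^2$ is at most $\delta^{-1}$ times the entropy of $Z_I$, and so at most $|I|/\delta$. By Cauchy–Schwarz,

$$\mathbb E\big\|\mathbb E[Z\mid Z_I]-z\big\|_1\le\sqrt{m|I|/\delta}.\tag{1}$$

Now let $I$ contain each coordinate independently with probability $\rho$. Let $Z[I]$ equal $Z/\rho$ on $I$ and $0$ elsewhere. Call $\phi(Z)=\sum_{t\ni b}c_tZ^{P_t}$ a *$b$-sum* if $|c_t|\le q_t$ and $P_t\subseteq t\setminus b$ for all $t$.

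For fixed $Z$, the estimate $\phi(Z[I])$ has mean $\phi(Z)$. Two of its terms are independent unless their sets share a coordinate other than $b$. Its variance is thus at most

$$\rho^{-2k}\sum_{t\ni b}q_t\sum_{b'\in t\setminus b}q(b,b')\le k\tau\rho^{-2k}=:\xi^2.\tag{2}$$

Let $g_b(Z)$ be the inner sum in the statement. It is a $b$-sum minus a constant. Let $s_b\in\{\pm1\}$ be the sign of $g_b(Z[I])$. Then $|g_b(Z)|\le s_bg_b(Z)+2|g_b(Z)-g_b(Z[I])|$, so (2) gives

$$\sum_b\mathbb E|g_b(Z)|\le2\xi m+\mathbb E\sum_bs_bg_b(Z).$$

Use the telescoping identity

$$Z^P-z^P=\sum_{a\in P}(Z_a-z_a)\,Z^{\{j\in P:j<a\}}z^{\{j\in P:j>a\}}$$

and collect the terms for each $a$. This gives $\sum_bs_bg_b(Z)=\sum_a(Z_a-z_a)h_a(Z)$. For fixed signs, $h_a$ is a sum of at most $k$ $a$-sums, one for each position of $b$ in $t$. In particular $|h_a(Z)|\le k$.

Let $I'$ be an independent copy of $I$. Let $\hat h_a$ be $h_a(Z[I'])$, with the same signs, truncated to $[-k,k]$. By (2), $\mathbb E|h_a(Z)-\hat h_a|\le k\xi$. Given $I$ and $I'$, the value $\hat h_a$ is a function of $Z_{I\cup I'}$. By (1) and Jensen's inequality,

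$$\mathbb E\sum_a(Z_a-z_a)\hat h_a\le km\sqrt{2\rho/\delta}.$$

The sum in the statement is therefore at most $\big((k+2)\xi+k\sqrt{2\rho/\delta}\big)m$. Choose $\rho$, and then $\tau$, so that this is at most $\alpha m$. ∎

We now prove Lemma 2. The plan is to cut the coalitions into pieces along their frequently used pairs and to recombine the pieces using fresh outcomes.

Set $\beta=\varepsilon/20k$ and $J=k/\beta+1$, and take $\kappa$ from Fact 2. Let $M_r$ be the set of scenarios that occur under $r$ on the coalitions of $\gamma_r$.

**Step 1: choosing the pieces.** We maintain an event $W\subseteq\Omega$ and a graph $H$ on $N$ whose degree is at most a constant $\Delta$. Initially $W=\Omega$ and $H=Q_1$.

A scenario $e=(C,a)$ *splits* if $H[C]$ is a disjoint union of cliques. Each of these cliques $D$ then gives a *piece* of $e$, namely the tuple

$$\big(D,\ |C|,\ (u_i(e))_{i\in D},\ a|_{S[D]}\big).$$

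The number $m$ of possible pieces is at most $\mu n$, where $\mu=k(\Delta+1)^k\Lambda^{k^2}$. Let $Z_b(r)=1$ if $b$ is a piece of a scenario in $M_r$ that splits, and $Z_b(r)=0$ otherwise. Set

$$\zeta=\beta/\mu,\qquad\Gamma=\zeta^{-2k}p^{-k^2},\qquad\alpha=\beta\zeta^k/\mu.$$

Apply Lemma 5 to $Z$ under the prior conditioned on $W$, with parameters $\delta/(2J\mu)$ and $\alpha$. This gives $W'\subseteq W$ and $\tau$. Decrease $\tau$ if necessary so that

$$\mu k\sqrt{\Gamma\tau}\le\beta\qquad\text{and}\qquad k^2\Gamma\tau\le\beta\kappa.\tag{3}$$

Call a pair of agents *frequent* if, conditional on $W'$, it lies inside a coalition of $\gamma_r$ with probability greater than $\tau$. Let $H^+$ consist of $H$, the frequent pairs, and the pairs at distance two in $H$. Its degree is at most $\Delta+\Delta^2+k/\tau$.

Let $W^+\subseteq W'$ be the event that at least $\beta n$ pairs of $H^+\setminus H$ lie inside coalitions of $\gamma_r$. If $\Pr[W^+\mid W']\ge\beta$, repeat this step with $(W^+,H^+)$. Otherwise stop.

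Fewer than $kn$ pairs lie inside the coalitions of any $\gamma_r$, so the step runs at most $J$ times. All constants are therefore bounded in terms of the parameters of the lemma. When we stop, for large $n$,

$$\Pr[W']\ge\beta^J\exp(-\delta n/2)\Pr[\Omega]\ge2\exp(-\delta n)\Pr[\Omega].\tag{4}$$

From now on, $r$ is drawn from the prior conditioned on the final $W'$. Let $z_b=\mathbb EZ_b$ and $q_e=\Pr[e\in M_r]$.

Call $e$ *usable* if $q_e>0$, it contains no pair of $H^+\setminus H$, and all its pieces have $z_b\ge\zeta$. The second condition ensures that $e$ splits. By the stopping rule, $M_r$ has in expectation at most $2\beta n$ scenarios that violate the second condition. At most $\zeta m\le\beta n$ others, in expectation, violate the third. Thus $M_r$ contains at most $3\beta n$ unusable scenarios in expectation.

Let $\mathcal E$ be the set of usable scenarios with at least two pieces. We view each as a hyperedge on its pieces, with weight $q_e$. A pair of agents in different pieces of such a scenario is not frequent. Hence:

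- $q_e\le\tau$ for $e\in\mathcal E$;
- $q(b)\le z_b\le1$ and $q(b,b')\le\tau$ for all pieces $b\neq b'$;
- the scenarios of $\mathcal E$ containing a given pair outside $H$ have total weight at most $\tau$.

**Step 2: a random weighting.** Let $r'$ equal $r$ on $H\cap S$, and draw its other outcomes afresh from the prior. Independently *sample* each $e\in\mathcal E$ with probability $q_e/\tau$.

Let $Y_e=1$ if $e$ is sampled and agrees with $r'$ on all its stranger pairs outside $H$. Let $Y_e=0$ otherwise. The vector $Y$ is independent of $r$, and $\mathbb EY_e\ge p^{k^2}q_e/\tau$. Define

$$x_e=q_e\cdot\frac{Z^e}{z^e}\cdot\frac{Y_e}{\mathbb EY_e}.$$

Since $z^e\ge\zeta^k$, for $e\ne e'$ we have

$$\mathbb E[x_e^2\mid r]\le\Gamma\tau q_e,\qquad\mathbb E[x_ex_{e'}\mid r]\le\Gamma q_eq_{e'}.\tag{5}$$

Given $r$, distinct weights $x_e$ and $x_{e'}$ are independent unless $e$ and $e'$ share a pair outside $H$. So (5) gives $\operatorname{Var}(x(b)\mid r)\le k^2\Gamma\tau$. By (3),

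$$\sum_b\mathbb E\big|x(b)-\mathbb E[x(b)\mid r]\big|\le\beta n.$$

Put $y_b=Z_bq(b)/z_b$, with $y_b=0$ if $q(b)=0$. Then $y_b\le1$ and $\mathbb Ey_b=q(b)$. Also,

$$\mathbb E[x(b)\mid r]-y_b=Z_b\sum_{e\ni b}\frac{q_e}{z^e}\big(Z^{e\setminus b}-z^{e\setminus b}\big).$$

Apply the conclusion of Lemma 5 to the weights $\zeta^kq_e/z^e\le q_e$, adding up the weights of scenarios with the same pieces. The expected absolute values of these differences sum to at most $\alpha m\zeta^{-k}\le\beta n$. Altogether,

$$\sum_b\mathbb E|x(b)-y_b|\le2\beta n.\tag{6}$$

Each piece records its share $|D|/|C|\le 1$, and the shares of a scenario sum to one. Weighting the pieces by their shares, (6) gives

$$\mathbb E\sum_{e\in\mathcal E}x_e\ge\sum_{e\in\mathcal E}q_e-2\beta n.$$

**Step 3: rounding.** By (5), $\mathbb E\,x(b,b')^2\le2\Gamma\tau q(b,b')$. Since $\sum_eq_e\le n$, summing over unordered pairs of pieces gives at most $k^2\Gamma\tau n$.

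Set to zero the weight of every scenario that contains two pieces with $x(b,b')>\kappa$. This loses at most $\sum x(b,b')^2/\kappa$, which is at most $\beta n$ in expectation by (3). Next, lower the weights until $x(b)\le1$ for all $b$. By (6) and $y_b\le1$, this loses at most $2\beta n$ in expectation.

The remaining weight lies on the at most $n$ pieces with $Z_b=1$, so it totals at most $n$. Fact 2 therefore loses at most another $\beta n$. We obtain scenarios of $\mathcal E$ with no piece in common, each with $Z^e=Y_e=1$. Their expected number is at least $\sum_{e\in\mathcal E}q_e-6\beta n$.

Add the usable one-piece scenarios of $M_r$, and call the resulting set $M'$. Then

$$\mathbb E|M'|\ge\mathbb E|M_r|-9\beta n.$$

Distinct pieces with $Z_b=1$ have disjoint sets of agents. One-piece scenarios have $|D|=|C|$, so they share no piece with $\mathcal E$. The coalitions of $M'$ are thus disjoint.

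Every scenario of $M'$ occurs under $r'$. On pairs in $H$ this holds because its pieces record the outcomes of $r$, and on other pairs it holds because $Y_e=1$.

The pieces also record utilities and coalition sizes. Each agent covered by $M'$ thus has the same utility and coalition size as in $M_r$. In particular, $M'$ has no more coalitions of any given size than $M_r$. It follows that $M'$ drops at most $k(|M_r|-|M'|)$ agents, which is at most $9k\beta n$ in expectation.

**Step 4: fixing the introductions.** An agent lies in at most $1/\tau$ sampled scenarios in expectation. Call her *overloaded* if she lies in more than $1/(\beta\tau)$. The expected number of overloaded agents is at most $\beta n$.

Let $Q$ consist of $H\cap S$ and the stranger pairs of all sampled scenarios with no overloaded member. Then $Q\supseteq Q_1$, and $Q$ has degree at most $\Delta+k/(\beta\tau)$. Let $\gamma'$ consist of the coalitions of $M'$ with no overloaded member.

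The family $\gamma'$ drops at most $10k\beta n=\varepsilon n/2$ agents in expectation. With probability at least $1/2$, it drops at most $\varepsilon n$. Fix a sample, and with it $Q$, for which this probability is still at least $1/2$. Let $A_0$ be the set of values of $r'$ that arise in these successful trials. Every $r'\in A_0$ satisfies conditions 1–3.

Finally, $r'$ takes any given value with probability at most its prior probability divided by $\Pr[W']$. Thus $\Pr[A_0]\ge\Pr[W']/2$ under the prior, and (4) completes the proof. ∎

### Proof of Lemma 3

Fix one of the at most $\Lambda^n$ profiles $L$ defined on all agents. Starting with $K=\emptyset$, proceed in rounds. In each round, choose a maximal family of scenarios that have disjoint coalitions, threaten $L$, and are not refuted by $K$. If the family has at most $\varepsilon n/k^2$ members, stop, and let $B$ be the set of their agents. Otherwise add their stranger pairs to $K$.

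Given the outcomes on $K$ so far, the chosen scenarios occur independently, each with probability at least $p^{k^2}$. Let $T=\lceil k^2(1+\ln\Lambda)/(\varepsilon p^{k^2})\rceil$. The probability that $T$ rounds pass without stopping and without any chosen scenario occurring is at most

$$\exp\big(-Tp^{k^2}\varepsilon n/k^2\big)\le\Lambda^{-n}\exp(-n).$$

With probability at least $1-\exp(-n)$, this happens for no $L$.

In that case, let $\gamma$ be X stable under $r$, and let $L=L(\gamma,r)$. No scenario that threatens $L$ occurs, so the process for $L$ stops within $T$ rounds. By maximality, $K$ refutes every threatening scenario that avoids $B$, and $|B|\le\varepsilon n/k$.

Delete the coalitions of $\gamma$ that meet $B$, and add the stranger pairs inside the others to $K$. This is the required certificate, with $d=k(T+1)$. ∎

## Appendix B: Section 5 Proofs

Both constructions share the following setup. Let $\ell$ be a large even number, $g=16\cdot2^\ell$, and $m=g\ell$. There are $2m$ *hosts* and $m$ *fans*, and the fans form $g$ groups of size $\ell$. The stranger pairs are the fan–host pairs. Each fan likes or dislikes each host independently with probability $1/2$.

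For $\eta\in(0,1/2]$, call a group *served* if it has a set $T$ of at least $(1-\eta)\ell$ fans for which $\ell/2$ hosts have been revealed to be disliked by all of $T$.

**Lemma 6.** *Each of the following holds with probability $1-o(1)$ as $\ell\to\infty$.*

1. *Each group can be assigned $\ell$ hosts whom all its fans dislike, with no host assigned twice.*
2. *A given adaptive protocol either serves fewer than $g/2$ groups or makes at least $2^{(2-\eta)\ell}$ introductions.*

*Proof.* (1) Treat the groups in turn. At least $m$ hosts are always unassigned. The number of these whom the whole group dislikes is binomial with mean at least $m2^{-\ell}=16\ell$. By the Chernoff bound, it is below $\ell$ with probability at most $\exp(-2\ell)$. Since $g\exp(-2\ell)\to0$, the claim follows.

(2) A group *tries* a host when one of its fans is first introduced to him. At that moment, the group's $\ell$ opinions of him are uniform and independent of the past. We may therefore draw a sequence of independent opinion vectors for each group in advance, and assign them to hosts in the order tried.

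Fix $T$ with $|T|\ge(1-\eta)\ell$, and let $s=\lfloor2^{(1-\eta)\ell}\rfloor$. The probability that $\ell/2$ of the first $s$ vectors are negative on all of $T$ is at most

$$\binom{s}{\ell/2}2^{-|T|\ell/2}\le\frac1{(\ell/2)!}.$$

Since $g2^\ell/(\ell/2)!\to0$, with probability $1-o(1)$ every served group has tried more than $s$ hosts. Serving $g/2$ groups then takes at least $(g/2)2^{(1-\eta)\ell}\ge2^{(2-\eta)\ell}$ introductions. ∎

### Proof of Theorem 4

Add $\ell$ *idols* to each group, and add $m$ *fillers*, so that $n=5m$. Every host is a mutual friend of every idol and filler. A fan regards the idols of her group as friends, and she regards a host as a friend exactly if she likes him. All other relations are enmities. In particular, everybody regards every fan as an enemy, so possible cliques have size at most two.

Take the assignment from Lemma 6(1). Pair the idols of each group with its assigned hosts, pair the other hosts with the fillers, and leave the fans alone. All utilities are nonnegative, and every agent has an enemy in each other coalition. This partition is NS.

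Now suppose an $\varepsilon$-N-NS partition has been secured. Nobody shares a coalition with a known enemy. So fans are alone, and each idol is alone or paired with a host.

At most $5\varepsilon g\ell$ agents are set aside, so at least $g/2$ groups lose at most $10\varepsilon\ell$ members. In such a group, let $T$ be the set of remaining fans. Then $|T|\ge(1-10\varepsilon)\ell$, and at least $\ell/2$ idols remain.

Each remaining idol is paired with a host, since otherwise a fan in $T$ would join that idol. Every fan in $T$ has been revealed to dislike this host, since otherwise she possibly gains by joining the pair. The group is thus served with $\eta=10\varepsilon$.

Since $n=80\ell2^\ell$, we have $2^{(2-10\varepsilon)\ell}>n^{2-11\varepsilon}$ for large $\ell$. Lemma 6(2) completes the proof. ∎

### Proof of Theorem 5

Number the hosts $1,\dots,2m$. Add $\ell$ *couples* $\{b,b'\}$ to each group. For each fan $v$, add three *attendants* $v_1,v_2,v_3$ to her group. Then $n=8m$.

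Singletons give utility $0$. The other feasible coalitions are listed below, with utilities in the order of their members. Here $h$ is a host, $v$ is a fan in the couple's group, and attendant indices are taken modulo 3.

| Coalition | Utilities |
|---|---|
| $\{b,b',h\}$ | $h,\quad 2m+1-h,\quad 1$ |
| $\{b,b',h,v\}$ | $h+\frac12,\quad 2m+\frac32-h,\quad 2,\quad$ and $2$ if $v$ likes $h$ or $-1$ if not |
| $\{v,v_1\}$ | $1,\quad 3$ |
| $\{v_i,v_{i+1}\}$ | $2,\quad 1$ |

Take the assignment from Lemma 6(1), and give each couple one of its group's hosts. Form all pairs $\{v,v_1\}$ and $\{v_2,v_3\}$, and leave the other hosts alone.

Changing hosts hurts one member of a couple. Adding a fan to a couple and its current host hurts the fan. Every other feasible pair contains some $v_1$, who already has her best coalition. This partition is CS.

Now suppose an $\varepsilon$-N-CS partition has been secured. At least $g/2$ groups lose at most $16\varepsilon\ell$ members. Fix such a group.

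If a fan is in a coalition of size four, one of her attendants has been set aside. Otherwise some $v_{i+1}$ would be alone, and $\{v_i,v_{i+1}\}$ would block. Hence the set $T$ of remaining fans outside coalitions of size four has at least $(1-16\varepsilon)\ell$ members. Likewise, at least $(1-16\varepsilon)\ell\ge\ell/2$ couples remain intact and are outside coalitions of size four.

More than $m$ hosts remain, so some host is alone. Each of these couples is therefore in a triple with some host $h$, since otherwise it would block together with a lone host. Every $v\in T$ has been revealed to dislike $h$, since otherwise $\{b,b',h,v\}$ possibly blocks.

The group is thus served with $\eta=16\varepsilon$. Since $n=128\ell2^\ell$, we have $2^{(2-16\varepsilon)\ell}>n^{2-17\varepsilon}$ for large $\ell$. Lemma 6(2) completes the proof. ∎
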